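\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}
\newcounter{st}[section]
\renewcommand{\thest}{\thesection.\arabic{st}}
\newenvironment{statement}[1]{\par\medskip\refstepcounter{st}\itshape #1 \thest: \ignorespaces}{\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}
\title{Bounding What Canonical Forms Can Do for the Derivatives of Repeated Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Many events, such as collisions, occur exactly when a root of a polynomial is real, and the derivatives of that root blow up as it becomes complex. Johnson and Fedkiw gave a canonical form for the cubic in which the barrier between real and complex roots is a coordinate plane and, away from triple roots, only one derivative blows up. We study how far this can be taken for monic real polynomials of degree $n$. Among semialgebraic forms that are generically Lipschitz in the coefficients, as theirs is, the least number of derivatives that blow up is exactly $2\lfloor n/2\rfloor-1$; thus, the cubic is the last case where one suffices. Outside of that class, we construct a form in every degree that keeps a flat barrier and has no blow-up at all, even at roots of multiplicity $n$. With the coordinates scaled so that no small step moves the roots by less than its length, every partial derivative of every root is at most $47n$, and we prove that the order $n$ is optimal among forms with a flat barrier. Without flatness, the condition number still grows at least like $\sqrt n$ in every $\ell_p$ norm and like $n$ in the maximum norm. For the cubic, the optimal Euclidean condition number is exactly $3$ with a flat barrier and $3/2$ without one.
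\end{abstract}
\end{frontmatter}

\section{Introduction}

Optimizing through a simulation often requires differentiating the root of a polynomial. A standard example is collision detection, where the time of impact solves a cubic equation, see e.g.~\cite{bridson}. The roots depend continuously on the coefficients, see e.g.~\cite{curgus}, but their derivatives are unbounded where two real roots merge and become complex. An optimizer that is trying to create or avoid a collision has to cross exactly this set.

The regularity of roots along a given smooth curve of polynomials is well understood, see e.g.~\cite{bronshtein} for real roots and \cite{pr18} for complex roots. Recently, \cite{pr26} showed that such a curve can be reparameterized in a stable way so that its roots become Lipschitz. That reparameterization depends on the curve, whereas an optimizer needs one system of coordinates for all polynomials at once. Unordered sets of points also admit bi-Lipschitz embeddings into Euclidean spaces of higher dimension, see e.g.~\cite{dls} for Almgren's construction. For embeddings built from sorting, \cite{dym} obtains distortion $O(n^2)$ along with a lower bound of order $\sqrt n$ for that family. However, these embeddings are not onto, so a gradient step typically leaves their image. The set of real polynomials with repeated roots has been studied as a stratified space, see e.g.~\cite{kostov,katz}.

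The closest work is that of Johnson and Fedkiw \cite[Section 10.4]{jf}. After shifting a cubic to $t^3+\hat bt+\hat c$, they use the coordinates
\begin{equation}\label{eq:jf}
\tilde b=\hat c,\qquad \tilde c=\frac{\hat b^3}{27}+\frac{\hat c^2}{4}
\end{equation}
which have two attractive properties. Firstly, the roots are all real exactly when $\tilde c\le0$, i.e.~the barrier is flat. Secondly, only derivatives with respect to $\tilde c$ blow up at a double root. The triple root remains singular, their numerical method clamps the unbounded derivatives, and they leave general polynomials as future work.

In this paper, we ask what the best possible canonical form can achieve. Section \ref{sec:cubic} removes all of the blow-up for the cubic and finds the optimal Euclidean condition numbers. Section \ref{sec:lower} gives three obstructions in degree $n$. For forms that depend on the coefficients as equation \ref{eq:jf} does (the regular forms defined below), at least $2\lfloor n/2\rfloor-1$ derivatives blow up, and this count is attained. For arbitrary forms, the condition number grows with $n$. For forms with a flat barrier, some normalized partial derivative of the roots has $\ell_p$ norm of order at least $n^{1+1/p}$. Section \ref{sec:upper} matches the last bound, for all $p$ at once, with an explicit piecewise linear form. We are not aware of earlier bounds of either kind.

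Two of the tools are borrowed. The winding argument in Section \ref{sec:wind} is Ortel's solution of the Gehring link problem, see \cite{cfksw}. The procedure in Section \ref{sec:upper} of shrinking gaps and deleting those that vanish comes from the soliton decomposition of the box-ball system, see e.g.~\cite{ts,kntw} and the continuous version in \cite{abfg}; spreading roots apart in order to move among real-rooted polynomials goes back to \cite{nuij}. Our contribution there is to turn that procedure into coordinates for real polynomials and to bound their derivatives.

\section{Preliminaries}

Let $\Pn_n$ be the monic real polynomials of degree $n\ge2$, and let $m=\lfloor n/2\rfloor$. Roots are counted with multiplicity. For $1\le p\le\infty$, the distance between polynomials with roots $z_i$ and $z_i'$ is
\begin{equation}
d_p(f,f')=\min_{\pi}\big\|(z_i-z'_{\pi(i)})_{i=1}^n\big\|_p
\end{equation}
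where $\pi$ ranges over permutations. A \emph{canonical form} is a homeomorphism $\Phi:\Pn_n\to\R^n$. We write $\lambda=\Phi(f)$ and $\Psi=\Phi^{-1}$, and $e_k$ is a standard basis vector. The form is \emph{flat} when $f$ has only real roots if and only if $\lambda_n\le0$. In that case, the plane $\lambda_n=0$ corresponds to the boundary of the real-rooted polynomials, i.e.~to those with a repeated root.

Let $\Sigma$ be the set of polynomials with a repeated real root. Let $\Sigma'$ be its dense open subset where one real root is double and all other roots are simple. Near a point of $\Sigma'$, one can factor
\begin{equation}\label{eq:factor}
f=\big((t-\xi)^2+D\big)\,g(t)
\end{equation}
where $\xi$, $D$, and $g$ are analytic in the coefficients and $\Sigma$ is given by $D=0$. A local property holds \emph{generically} when it holds in a neighborhood of each point of a dense subset of $\Sigma$. Such points form an open subset of $\Sigma$, so finitely many generic properties hold together generically.

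A form is \emph{regular} when it is semialgebraic and generically Lipschitz in the coefficients. This includes every polynomial change of variables. The coordinate $\lambda_k$ is \emph{tame} when, generically, there is an $L$ with $d_\infty(\Psi(\lambda+he_k),\Psi(\lambda))\le L|h|$; otherwise, we say that it \emph{blows up}. Equation \ref{eq:jf}, together with the shift, is a flat regular form in which only $\tilde c$ blows up.

Derivatives can be made small by rescaling the coordinates, so their size needs a reference. Let
\begin{equation}
G_p^-=\inf_f\liminf_{f'\to f}\frac{d_p(f,f')}{\|\Phi(f)-\Phi(f')\|_p},\qquad
G_p^+=\sup_f\limsup_{f'\to f}\frac{d_p(f,f')}{\|\Phi(f)-\Phi(f')\|_p}
\end{equation}
be the slowest and fastest rates at which a step moves the roots. The \emph{condition number} and the \emph{largest normalized partial derivative} are
\begin{equation}
\kappa_p=\frac{G_p^+}{G_p^-},\qquad
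\mu_p=\frac1{G_p^-}\sup_{k,\,\lambda,\,h\ne0}\frac{d_p(\Psi(\lambda+he_k),\Psi(\lambda))}{|h|}
\end{equation}
with both set to $\infty$ when $G_p^-=0$. When proving lower bounds, we may assume $G_p^->0$ and rescale so that $G_p^-=1$. Applying the pointwise bounds along a fine subdivision of a curve then shows that
\begin{equation}\label{eq:length}
\Phi\text{ does not increase the length of any curve,}\qquad d_p(\Psi(\lambda),\Psi(\lambda'))\le\kappa_p\|\lambda-\lambda'\|_p .
\end{equation}
Changing one coordinate at a time gives $\mu_p\le\kappa_p\le n^{1-1/p}\mu_p$; in particular, $\mu_1=\kappa_1$.

\section{Quadratic and Cubic Equations}\label{sec:cubic}

\subsection{Removing the Blow-Up}\label{sec:cubicform}

Every monic quadratic can be written uniquely as $(t-\xi)^2+\sigma|\sigma|$. Its roots are $\xi\pm\sigma$ when $\sigma\le0$ and $\xi\pm\ii\sigma$ when $\sigma\ge0$. Thus, $(\xi,\sigma)$ is a flat form with $\kappa_2=1$. It is not regular, since $\sigma$ is a square root of the discriminant.

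Next, consider a cubic whose roots have mean $\bar z$. The roots are either
\begin{subequations}\label{eq:cubicroots}
\begin{align}
&\bar z+2\alpha,\quad \bar z-\alpha\pm\ii\sqrt3\,\beta &&\text{with }\beta\ge0,\text{ or}\\
&\bar z+2\rho\cos\tfrac{\theta+2\pi k}{3},\quad k=-1,0,1 &&\text{with }\rho\ge0,\ 0\le\theta\le\pi .
\end{align}
\end{subequations}
In the second case, define $\alpha=\rho\cos\theta$ and $\beta=-\rho\sin\theta$. The two definitions agree on the cubics with a repeated root, where $\beta=0$. Thus, $(\sqrt3\,\bar z,\sqrt6\,\alpha,\sqrt6\,\beta)$ is a flat form. Differentiating equation \ref{eq:cubicroots} gives
\begin{equation}\label{eq:metric}
\sum_i|dz_i|^2=3\,d\bar z^2+6\,(d\alpha^2+d\beta^2)
\qquad\text{and}\qquad
\sum_i|dz_i|^2=3\,d\bar z^2+6\,\big(d\rho^2+\tfrac19\rho^2d\theta^2\big)
\end{equation}
respectively. Suppose that $f$ has no triple root. Every nearby $f'$ shares one of the two parameterizations with $f$, and the matching of roots given by that parameterization is optimal. So, the limiting values of $d_2(f,f')/\|\Phi(f)-\Phi(f')\|_2$ lie in $[\frac13,1]$. When $f$ has a triple root, this ratio is identically $1$. Therefore, $\kappa_2\le3$.

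Equation \ref{eq:metric} also shows that the cubics with $\bar z=0$ form a cone made of two planar sectors with angles $\pi$ and $\pi/3$. Multiplying all angles by $3/2$, while keeping the radius and $\sqrt3\,\bar z$, opens this cone into a plane. The same reasoning gives $\kappa_2\le3/2$ for the resulting form.

\subsection{A Lower Bound From Winding Numbers}\label{sec:wind}

Consider any form in any degree, with $\kappa_p<\infty$. Let $F:\Pn_n\to\mathbb C$ be continuous. Let $\gamma$ be a closed curve of $d_p$-length $\ell$ along which $F$ has nonzero winding number, and suppose that every zero of $F$ is at distance at least $r>0$ from $\gamma$.

Contract $\Gamma=\Phi\circ\gamma$ to $\Gamma(0)$ along straight lines. Since the winding number is nonzero, $F\circ\Psi$ vanishes at a point $b$ on a chord from $\Gamma(0)$ to some $\Gamma(s)$. By equation \ref{eq:length}, $\Gamma$ has length at most $\ell$ and stays at distance at least $r/\kappa_p$ from $b$. The chord then has length at least $2r/\kappa_p$, and so does each of the two arcs of $\Gamma$ joining its ends. When $p=2$, radial projection onto the sphere of radius $r/\kappa_2$ about $b$ does not lengthen these arcs, and it sends their ends to antipodal points. Thus,
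\begin{equation}\label{eq:wind}
\kappa_p\ge\frac{4r}{\ell}\qquad\text{and}\qquad\kappa_2\ge\frac{2\pi r}{\ell}.
\end{equation}

For the cubic, take $F=\alpha+\ii\beta$, which vanishes only at triple roots. Let $\gamma$ be the curve $\bar z=0$, $6(\alpha^2+\beta^2)=1$. Then $r=1$ and $\ell=4\pi/3$, so $\kappa_2\ge3/2$.

If the form is flat, use only the real-rooted arc of $\gamma$, which has length $\pi/3$. The ends of its image lie in the plane $\lambda_3=0$, and so does the chord between them. Along that chord, $\beta=0$ and $\alpha$ changes sign; thus, it contains a zero $b$ of $F\circ\Psi$. Projecting the arc as before gives $\pi/3\ge\pi/\kappa_2$.

\begin{statement}{Theorem}
For monic real cubics, the least possible value of $\kappa_2$ is $3$ among flat canonical forms and $3/2$ among all canonical forms.
\end{statement}

\section{Difficulties in Higher Degree}\label{sec:lower}

\subsection{Counting the Derivatives That Blow Up}\label{sec:count}

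Let $\Phi$ be regular. We show that $\Phi(\Sigma)$ is a cylinder along every tame coordinate, and then that there is room for at most $n-2m+1$ such directions.

The set $S=\Phi(\Sigma)$ is semialgebraic of dimension $n-1$. Outside of a subset of dimension at most $n-2$, it is locally a $C^1$ hypersurface, see e.g.~\cite{bcr}; call this smooth part $S_0$. Suppose that $\lambda_k$ is tame. Take $\lambda\in S_0\cap\Phi(\Sigma')$ near which both generic Lipschitz bounds hold, and factor $f_h=\Psi(\lambda+he_k)$ as in equation \ref{eq:factor}. Tameness gives $|D|\le L^2h^2$. Setting $D=0$ therefore changes the coefficients of $f_h$ by $O(h^2)$ and lands in $\Sigma$. Since $\Phi$ is Lipschitz there, $\lambda+he_k$ is within $O(h^2)$ of $S$, i.e.~$e_k$ is tangent to $S$ at $\lambda$. Such $\lambda$ are dense in $S_0$, so $e_k$ is tangent to all of $S_0$. By Sard's theorem, the projection of $S$ along $e_k$ has measure zero in $\R^{n-1}$. In other words, almost every line parallel to $e_k$ misses $S$.

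For $0\le j\le m$, let $\Omega_j$ be the open set of polynomials outside of $\Sigma$ with exactly $2j$ nonreal roots. A line that misses $S$ lies in a single $\Phi(\Omega_j)$. Thus, each $\Phi(\Omega_j)$ has a dense subset made of whole lines parallel to $e_k$, and its closure is invariant under translation along $e_k$. The set $\Sigma$ consists of exactly the points lying in two or more of the closures $\overline\Omega_j$; so, $S$ and each $\Phi(\Omega_j)$ are invariant too. Let $V$ be the span of the $e_k$ for which $\lambda_k$ is tame. Through $\Phi$, translations by $V$ act on $\Pn_n$ as homeomorphisms that preserve every $\Omega_j$.

These homeomorphisms also preserve the set $Z$ of those $f\in\overline\Omega_0\cap\overline\Omega_m$ that have arbitrarily small neighborhoods $N$ with $N\cap\Omega_1$ connected. Note that $t^n\in Z$. Indeed, the members of $\Omega_1$ with all roots in $|z|<\epsilon$ are parameterized by a convex set, namely an increasing $(n-2)$-tuple in $(-\epsilon,\epsilon)$ together with a point in a half-disc.

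Any $f\in Z$ has only real roots, since $f\in\overline\Omega_0$. At most one of them has odd multiplicity, since $f\in\overline\Omega_m$ and sign changes survive perturbation. Moreover, $f$ cannot have two distinct repeated roots. If it did, the nonreal pair of a nearby member of $\Omega_1$ could lie near either one, which disconnects $N\cap\Omega_1$ for every small $N$. Thus, $f=(t-\xi)^{2m}$ when $n$ is even, and $f=(t-\xi)^{2m}(t-\xi')$ when $n$ is odd. So, $\Phi(Z)$ lies in a semialgebraic set of dimension $n-2m+1$. Since it contains $\Phi(t^n)+V$, we obtain $\dim V\le n-2m+1$, and at least $2m-1$ coordinates blow up.

\subsection{Attaining the Count}

Let $\Phi_0(f)$ consist of the mean $\bar z$ of the roots and the $n-1$ free coefficients of $f(t+\bar z)$. This form is regular and $\bar z$ is tame, which attains the count for even $n$. For odd $n$, a second tame coordinate is needed. We obtain it by reducing the degree by one.

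List the real roots of $f$ as $x_1\le\dots\le x_{2k+1}$. Write $f=CPQ$, where $P$ collects the odd-numbered real roots, $Q$ the even-numbered ones, and $C$ the nonreal roots. One step of polynomial division gives
\begin{equation}\label{eq:division}
P=(t-A)\,Q-R,\qquad \deg R<k,
\end{equation}
and we set $\tilde P=Q+R$, $\tilde f=C\tilde PQ$, and $\Lambda(f)=(A,\tilde f)$.

For a monic $Q$ with real roots $q_1\le\dots\le q_k$, any real $A$, and $\deg R<k$, the following are classically equivalent:
\begin{itemize}
\item $R/Q=\sum_j w_j/(t-q_j)$ with all $w_j\ge0$;
\item $(t-A)Q-R$ has real roots $p_j$ with $p_1\le q_1\le p_2\le\dots\le q_k\le p_{k+1}$;
\item $Q+R$ has real roots $\tilde p_j$ with $\tilde p_1\le q_1\le\dots\le\tilde p_k\le q_k$.
\end{itemize}
(With strict inequalities, this is a count of sign changes between the poles; the general case follows by taking limits.) Thus, $\Lambda$ is a semialgebraic bijection from $\Pn_n$ onto $\R\times\Pn_{n-1}$. Along a convergent sequence with fixed $k$, the limit of $C$ may acquire real factors $(t-x)^2$. Moving such a factor out of $C$ multiplies each of $P$, $Q$, $R$, and $\tilde P$ by $t-x$, which changes none of $f$, $A$, and $\tilde f$. So, $\Lambda$ and its inverse are continuous. Finally, $f\in\Sigma$ if and only if $Q$ and $R$ share a root, which holds if and only if $\tilde f\in\Sigma$.

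The map $\Lambda$ need not be Lipschitz in the coefficients across $\Sigma$, which we repair as follows. For real $\xi$, $D$, and $g$ in equation \ref{eq:factor}, let $10\delta$ be the least distance between two roots of $(t-\xi)g$. Let $N$ be the open set of polynomials that have such a factorization with $|D|<\delta^2$. The factorization is unique, since the quadratic factor holds the closest pair of roots. Define $\Theta$ by replacing $D$ with $D|D|/\delta^2$ on $N$, and as the identity elsewhere. Both $\Theta$ and its inverse change $D$ by at most $\delta^2-|D|$, which tends to zero at the boundary of $N$. Thus, $\Theta$ is a semialgebraic homeomorphism, and it fixes $\Sigma$ pointwise. Our form is
\begin{equation}
\Phi(f)=\big(A,\Phi_0(\tilde f)\big)\quad\text{where}\quad(A,\tilde f)=\Lambda(\Theta(f)).
\end{equation}

Consider a point of $\Sigma'$ whose $\tilde f$ is also in $\Sigma'$; such points are dense in $\Sigma$. Writing $D=\sigma|\sigma|$ gives local coordinates $(\xi,\sigma,g)$ near this point, and similarly $(A,\tilde\xi,\tilde\sigma,\tilde g)$ near its image. On each of the closed sides $\sigma\le0$ and $\sigma\ge0$, the map $\Lambda$ is the restriction of an analytic diffeomorphism taking $\sigma=0$ to $\tilde\sigma=0$. For $\sigma\le0$, this holds because $P$, $Q$, and $\tilde P$ each have simple roots, and $(P,Q)\mapsto(A,\tilde P,Q)$ is polynomial with a polynomial inverse. For $\sigma\ge0$, the quadratic factor is untouched and the same reasoning applies to $g$.

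The $\sigma$ coordinate of $\Theta(f)$ is $D/\delta$, where $\delta$ is locally Lipschitz and bounded away from zero. This is Lipschitz in the coefficients of $f$, so $\Phi$ is regular. Changing $A$ or the mean of $\tilde f$ at unit speed leaves $\tilde\sigma$ fixed. Under $\Lambda^{-1}$, it therefore moves $\xi$ and $g$ at bounded speed, with $\dot\sigma=O(|\sigma|)$. Then, $\Theta^{-1}$ replaces $|\sigma|$ by $\sqrt{\delta|\sigma|}$, which still has bounded speed. So, both of these coordinates are tame.

\begin{statement}{Theorem}\label{th:count}
For every $n\ge2$, the least number of coordinates that blow up in a regular canonical form is exactly $2\lfloor n/2\rfloor-1$.
\end{statement}

\begin{statement}{Remark}
A regular form can confine the blow-up to one coordinate only for $n\le3$. The gain of equation \ref{eq:jf} over the usual shift, namely one more tame coordinate, is available in every odd degree and in no even degree. It can never be exceeded.
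\end{statement}

\subsection{Growth of the Condition Number}

Next, consider an arbitrary form. Apply Section \ref{sec:wind} to $F(f)=f(\ii)$ and the closed curve
\begin{equation}
f_\theta(t)=t^{n-2m}\big((t-\ii)^m-e^{\ii\theta}\big)\big((t+\ii)^m-e^{-\ii\theta}\big),\qquad0\le\theta\le2\pi .
\end{equation}
Its moving roots form two regular $m$-gons, each of which turns by one step; thus, $\ell\le(2m)^{1/p}\,2\pi/m$. Since $F(f_\theta)=-\ii^{\,n-2m}e^{\ii\theta}\big((2\ii)^m-e^{-\ii\theta}\big)$, the winding number is $1$. A zero of $F$ has both $\ii$ and $-\ii$ as roots, while every root of $f_\theta$ is at distance at least $1$ from both. So, equation \ref{eq:wind} applies with $r=2^{1/p}$, giving $\kappa_p\ge\frac2\pi m^{1-1/p}$ and $\kappa_2\ge\sqrt m$.

For $p<2$, comparing volumes gives a better exponent. Fix $0\le j\le m$. For $\zeta\in\R^n$, let $f_\zeta$ have the roots $\zeta_{2i-1}\pm\ii\zeta_{2i}$ for $i\le j$ and $\zeta_i$ for $i>2j$. Then
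\begin{equation}
\|\zeta\|_p\le d_p(f_\zeta,t^n),\qquad d_p(f_\zeta,f_{\zeta'})\le2\|\zeta-\zeta'\|_p .
\end{equation}
By equation \ref{eq:length}, $\zeta\mapsto\Phi(f_\zeta)$ is $2$-Lipschitz, so it multiplies volumes by at most $2^n$. It is also invariant under a group of $2^jj!\,(n-2j)!$ signed permutations. As $j$ varies, the images of the ball $\|\zeta\|_p\le\kappa_p$ cover the unit ball about $\Phi(t^n)$. Thus,
\begin{equation}
1\le(2\kappa_p)^n\sum_{j=0}^m\frac1{2^jj!\,(n-2j)!}\le(2\kappa_p)^n\,\frac{e^{\sqrt n+n/2}}{n^{n/2}}
\end{equation}
where the sum is the coefficient of $s^n$ in $e^{s+s^2/2}$ and was bounded by setting $s=\sqrt n$. For $n\ge2$, this gives $\kappa_p\ge\frac12e^{-1/2-1/\sqrt2}\sqrt n\ge\sqrt n/7$.

\begin{statement}{Theorem}\label{th:general}
For $n\ge2$ and $1\le p\le\infty$, every canonical form has $\kappa_p\ge\sqrt n/7$ and $\kappa_p\ge\frac2\pi\lfloor n/2\rfloor^{1-1/p}$. In addition, $\kappa_2\ge\sqrt{\lfloor n/2\rfloor}$.
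\end{statement}

\subsection{The Cost of a Flat Barrier}\label{sec:flat}

Flatness forces faster growth, because $n$ real roots can only be far from merging when they are widely spread. Define $v\in\R^n$ by
\begin{equation}
v_k=2k-n-1=\sum_{j=1}^n\sgn(k-j)
\end{equation}
noting that $\|v\|_1=\lfloor n^2/2\rfloor\ge\frac49n^2$, and thus $\|v\|_p\ge\frac49n^{1+1/p}$.

Let $\Phi$ be flat with $G_p^-=1$, and let $\lambda^0=\Phi(t^n)$ so that $\lambda^0_n=0$. Then, $f=\Psi(\lambda^0-e_n)$ has real roots $x_1<\dots<x_n$; let $\Delta$ be their smallest gap. Moving the two closest roots to their midpoint is a curve of length $\ell=2^{1/p}\Delta/2$, ending at a polynomial $f'$ on the barrier. Equation \ref{eq:length} gives $1\le\|\Phi(f')-\Phi(f)\|_p\le\ell$. Since $|x_k-x_{n+1-k}|\ge\Delta|v_k|$,
\begin{equation}\label{eq:flatlower}
\mu_p\ge d_p(f,t^n)=\|x\|_p\ge\frac\Delta2\|v\|_p\ge\frac29\,n^{1+1/p}\,\ell\ge\frac29\,n^{1+1/p}.
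\end{equation}

\begin{statement}{Remark}
This growth cannot be confined to the coordinate that crosses the barrier. Both $f'$ and $t^n$ lie on the barrier, with $\|\Phi(f')-\lambda^0\|_p\le\ell$ and $d_p(f',t^n)\ge(\frac29n^{1+1/p}-1)\ell$. So, $\Psi$ restricted to $\lambda_n=0$ has Lipschitz constant at least $\frac29n^{1+1/p}-1$, even if $\lambda_n$ is allowed to blow up.
\end{statement}

\section{Proposed Approach for General Polynomials}\label{sec:upper}

We now construct a flat form that matches equation \ref{eq:flatlower}. The following fact is used twice. Suppose that a continuous map on a segment agrees at each point with one of finitely many $L$-Lipschitz maps; then, it is $L$-Lipschitz. Indeed, the sets of agreement are closed, so only maps that agree with it at a given point are used near that point.

\subsection{From Roots to Coordinates}

Given $x\in\R^n$ and $\eta\in[0,\infty)^n$, consider $n$ particles on the real line, where particle $i$ arrives at position $x_i$ at time $\eta_i$. When $l$ particles are present, the $k$-th from the left moves with velocity $2k-l-1$. Every gap between neighbors then grows at rate $2$, so particles never pass one another. At times $\tau$ after the last arrival, the sorted positions are $u+\tau v$ for a fixed vector $u=u(x,\eta)$.

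Insert simultaneous arrivals into the sorted list one at a time, breaking ties in any way, and number the particles by their final order. The velocity of particle $i$ is the sum of $\sgn(i-j)$ over the particles $j$ that are present. Particles $i$ and $j$ are both present from time $\max(\eta_i,\eta_j)$ onward. Integrating and subtracting $\tau v_i$ gives
\begin{equation}\label{eq:forward}
u_i=x_i-\sum_{j=1}^n\sgn(i-j)\max(\eta_i,\eta_j).
\end{equation}

For a fixed order of arrival, $u(x,\eta)$ is a composition of sorted insertions and translations, and so it is continuous. Simultaneous insertions commute; thus, $u$ is continuous everywhere and does not depend on how the particles are labeled. By equation \ref{eq:forward}, it agrees at each point with one of finitely many linear maps, each of which is a permutation of $x$ plus $B\eta$. The absolute row sums of $B$ are at most $n-1$ and its absolute column sums are at most $2(n-1)$, so $\|B\|_p\le2n$. Therefore, $\|u-u'\|_p\le\|x-x'\|_p+2n\|\eta-\eta'\|_p$.

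For a polynomial $f$ with roots $x_i+\ii y_i$, set $\eta_i=|y_i|/n$ and $U(f)=u(x,\eta)$. Real roots are present from the start, while each conjugate pair arrives later as two coincident particles. The preceding bound becomes
\begin{equation}\label{eq:Ulip}
\|U(f)-U(f')\|_p\le3\,d_p(f,f').
\end{equation}

\subsection{From Coordinates to Roots}

Given any $u\in\R^n$, start at a time $\tau$ so large that $u+\tau v$ is strictly increasing, and run the motion backward. Whenever $l\ge2$ particles meet at a position $x$ at a time $\tau>0$, remove $2\lfloor l/2\rfloor$ of them and record $\lfloor l/2\rfloor$ pairs of roots $x\pm\ii n\tau$. The survivors have distinct positions, and the motion continues. The particles remaining at $\tau=0$ are recorded as real roots.

The forward motion of the resulting polynomial retraces these steps, so $U$ is onto. Conversely, consider the forward motion of any polynomial at a time $\tau>0$. The particles that arrived earlier have distinct positions, and new particles arrive in coincident pairs. Thus, the backward motion recovers the polynomial, and $U$ is a bijection.

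To bound $U^{-1}$, insert the two particles of each conjugate pair next to each other. Let $a<b$ be their final numbers, and consider the alternating sum of the gaps between them, with the first gap counted positively. This sum is zero when the pair arrives. A later pair inserted between them replaces one gap by three, where the middle one is zero and the outer two add up to the original. That keeps the number of gaps odd and does not change the sum. Since every gap grows at rate $2$, the sum is always $2(\tau-\eta_a)$. Evaluating it at $u+\tau v$ and rearranging equation \ref{eq:forward} give
\begin{subequations}\label{eq:inverse}
\begin{align}
\eta_a=\eta_b&=-\frac12\sum_{k=a}^{b-1}(-1)^{k-a}(u_{k+1}-u_k)=\frac{u_a-u_b}{2}+\sum_{a<k<b}(-1)^{k-a}u_k\label{eq:inva}\\
x_i&=u_i+\sum_{j=1}^n\sgn(i-j)\max(\eta_i,\eta_j),\qquad y_i=\pm n\eta_i
\end{align}
\end{subequations}
with $\eta_i=0$ for real roots.

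Fix the pairing, and fix which argument is used in each maximum. Then, equation \ref{eq:inverse} is one of finitely many linear maps from $u$ to the roots. Every coefficient in equation \ref{eq:inva} has magnitude at most $1$, so such a map sends $e_k$ to a vector with $|x_i|\le n$ and $|y_i|\le n$. It sends $v$ to a vector with every $\eta_i\in\{0,-1\}$. Since $v_i=\sum_j\sgn(i-j)$, each $x_i$ is then a sum of $n-1$ terms in $\{0,\pm1\}$, and the same bounds hold.

In particular, $d_\infty(f,t^n)\le\sqrt2\,n\|U(f)\|_1$. So, $U$ is a proper continuous bijection and thus a homeomorphism. Applying the fact stated at the start of this section along a segment gives
\begin{equation}\label{eq:Uinv}
d_\infty\big(U^{-1}(u+w+hv),U^{-1}(u)\big)\le\sqrt2\,n\,\big(\|w\|_1+|h|\big)
\end{equation}
for all $u,w\in\R^n$ and $h\in\R$. Importantly, a step along $v$ has the same bound as a step along $e_k$, even though $\|v\|_1$ is of order $n^2$.

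\subsection{Flattening the Barrier}

When $f$ has only real roots, $U(f)$ is their sorted list. Since $U$ is a bijection, $f$ is real-rooted if and only if $u=U(f)$ is nondecreasing, i.e.~if and only if
\begin{equation}
c(u)=\tfrac12\max_{k<n}\,(u_k-u_{k+1})
\end{equation}
is nonpositive. Note that $c(u+hv)=c(u)-h$, and that $|c(u)-c(u')|$ is bounded by both $\|u-u'\|_\infty$ and $\frac12\|u-u'\|_1$. Let $\Pi$ be the orthogonal projection onto $v^\perp$. Since $\|v\|_2^2=n(n^2-1)/3$, we have $\|\Pi\|_p\le1+\|v\|_1\|v\|_\infty/\|v\|_2^2\le\frac52$. The proposed form is
\begin{equation}\label{eq:form}
\Phi(f)=\tfrac1{11}\big((\Pi u)_1,\dots,(\Pi u)_{n-1},\,c(u)\big)\quad\text{where}\quad u=U(f).
\end{equation}
By equation \ref{eq:Ulip}, its Lipschitz constant from $d_p$ to $\ell_p$ is at most $3(\frac52+1)/11<1$.

Any $\lambda\in\R^n$ comes from exactly one $u$, namely
\begin{equation}
w=11\sum_{k<n}\lambda_k\Big(e_k-\frac{v_k}{v_n}e_n\Big),\qquad u=w+\big(c(w)-11\lambda_n\big)v .
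\end{equation}
Changing one $\lambda_k$ by $h$ changes $w$ by at most $22|h|$ in the $\ell_1$ norm, and it changes the coefficient of $v$ by at most $11|h|$. By equation \ref{eq:Uinv}, no root moves by more than $33\sqrt2\,n|h|\le47n|h|$. Together with Section \ref{sec:flat}, this proves the following.

\begin{statement}{Theorem}\label{th:flat}
For every $n\ge2$, equation \ref{eq:form} is a flat canonical form satisfying
\[
\|\Phi(f)-\Phi(f')\|_p\le d_p(f,f')\qquad\text{and}\qquad d_\infty(f,f')\le47\,n\,\|\Phi(f)-\Phi(f')\|_1
\]
for all $f,f'\in\Pn_n$ and $1\le p\le\infty$. In particular, it has $\kappa_p\le47n^2$. Over all flat canonical forms,
\[
\tfrac29\,n^{1+1/p}\le\inf\mu_p\le47\,n^{1+1/p},
\]
and so the optimal $\kappa_1$ of a flat form is of order $n^2$.
\end{statement}

\begin{statement}{Remark}
The value $c(u)$ is minus half of the smallest gap when all of the roots are real. Otherwise, it is the last arrival time $\max_i|y_i|/n$, since the smallest gap is zero at that time. Thus, the other $n-1$ coordinates move the roots without changing this measure of distance to the barrier, which is the role played by $\tilde b$ in \cite{jf}. The roots are recovered from $\lambda$ with $O(n^2)$ arithmetic operations and comparisons, so no iterative solver is needed in that direction.
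\end{statement}

\subsection{Examples}

For a quadratic, $U$ sends real roots $x_1\le x_2$ to $(x_1,x_2)$ and the roots $x\pm2\ii\eta$ to $(x+\eta,x-\eta)$. For a cubic with a real root $x'$ and a pair $x\pm3\ii\eta$, it gives $(x'+2\eta,\,x,\,x-2\eta)$ when $x'\le x$ and $(x+2\eta,\,x,\,x'-2\eta)$ when $x'\ge x$.

The first case where one pair arrives inside another is a quartic with roots $x\pm4\ii\eta$ and $x'\pm4\ii\eta'$ satisfying $|x'-x|\le\eta'-\eta$. Here,
\begin{equation}
u=(x+\eta+2\eta',\ x'+\eta',\ x'-\eta',\ x-\eta-2\eta')
\end{equation}
and equation \ref{eq:inva} returns $\eta'=\frac12(u_2-u_3)$ and $\eta=\frac12(u_1-u_4)-u_2+u_3$ as expected.

\section{Conclusions and Future Work}

The canonical form of \cite{jf} has the fewest unbounded derivatives of any regular form for the cubic, and no regular form of higher degree has as few. Giving up regularity removes the blow-up entirely in every degree while keeping the barrier flat. The partial derivatives of the roots are then of order $n$, and no flat form does better.

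Several questions remain. Without flatness, Theorems \ref{th:general} and \ref{th:flat} only place the optimal $\kappa_p$ between the orders $n^{\max(1/2,\,1-1/p)}$ and $n^2$. With flatness, we have found the order of $\mu_p$ for every $p$, but the order of $\kappa_p$ only for $p=1$. The forms attaining Theorem \ref{th:count} in odd degree are semialgebraic, and we do not know whether polynomial ones exist for odd $n\ge5$.

Finally, we have treated only monic polynomials, whereas \cite{jf} also allows the leading coefficient to vanish. The bounded derivatives help when an optimizer can take its steps in the new coordinates; derivatives with respect to the original coefficients are of course unchanged. We have not tested these forms in a collision solver.

\end{document}
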